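\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dd}{{\rm d}}
\newcommand{\post}{\Pi_{n,\alpha}}
\allowdisplaybreaks

\title{Minimax posterior concentration for sparse linear regression with arbitrary random design and unknown error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study posterior concentration in R\'enyi divergence for sparse linear regression with random design and Gaussian errors of unknown variance. With $n$ observations, $d$ covariates and an unknown number $1\le s<n$ of nonzero coefficients, an explicit prior gives the rate $s\log(ed/s)/(n-s)$, in expectation and with exponential confidence. This holds for the regular posterior and for every fractional posterior. Nothing is assumed about the law of the design, the size of the coefficients or the size of the variance, and none of them enters the constants. A lower bound shows that the rate, including its denominator $n-s$, is minimax whenever $s/\max(n,d)$ stays away from one. For $s$ up to a constant fraction of $n$, the same uniformity is obtained with a proper prior. Under misspecification we prove an oracle inequality for arbitrary regression functions, and we show that no procedure satisfies a sharp oracle inequality in R\'enyi divergence.
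\end{abstract}

\tableofcontents

\section{Introduction}

Consider independent observations from the regression model
\[
Y_i=X_i^\top\theta_0+\sigma_0\epsilon_i,\qquad i=1,\dots,n,
\]
in which $X_i\in\R^d$ has an unknown law $\mu$ and is independent of $\epsilon_i\sim N(0,1)$. The vector $\theta_0$, the number $s^*$ of its nonzero entries and the noise level $\sigma_0>0$ are also unknown. We ask how fast a posterior can concentrate if its guarantee must hold for all $\mu$, $\theta_0$ and $\sigma_0$ at once.

The frequentist benchmark is $s^*\log(ed/s^*)/n$. Under restricted eigenvalue conditions it is attained by versions of the Lasso and Slope \cite{BLT}, and by their square-root variants when $\sigma_0$ is unknown \cite{Der}. For Gaussian designs and $s^*$ at most a fraction of $n$, Verzelen \cite{Ver} showed that the minimax prediction risk grows exponentially in this quantity once it exceeds one. For an arbitrary unknown design, $\rho$-estimators \cite{BB18} satisfy risk bounds in Hellinger distance. These estimators, and the related $\rho$-posteriors \cite{BB20}, replace the likelihood by robust tests. As the Hellinger loss is bounded, such bounds become void once the rate exceeds a constant.

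Most Bayesian results treat the design as fixed. With a known noise level, the rate $s^*\log(d)/n$ was obtained in \cite{CSV}, and a design-dependent prior attains the minimax prediction rate for every design \cite{GVZ}. Priors centered at the data are analyzed in \cite{MMW} and, with unknown variance, in \cite{FG}. Unknown variance is also covered in \cite{JG,Jeo}. For instance, \cite{Jeo} gives the rate $s^*\log(d)/n$ when the coefficients and covariates are $O(\log d)$ and $\sigma_0$ lies between two powers of $n$.

The closest work is that of Mai \cite{Mai}, who treats random design and unknown variance together using the theory of fractional posteriors \cite{BPY,AR}. There it is assumed that $s^*<n<d$, that $\E\|X_1\|^2<C_{\rm x}^2$ and $\|\theta_0\|_1<C_1$ for known constants, and that $\sigma_0$ lies in a fixed compact subset of $(0,\infty)$. The main result \cite[Theorem 3.2 and Corollary 3.3]{Mai} bounds the posterior mean of the R\'enyi divergence by a multiple of
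\begin{equation}\label{eq_old}
r_n=\frac{s^*}{n}\log\Big(\frac{C_{\rm x}C_1\sqrt{nd}}{s^*}\Big)
\end{equation}
with probability $1-O(1/(nr_n))$. The multiple depends on the bounds for $\sigma_0$. Versions for the regular posterior and for misspecified models are also stated there.

We remove the conditions on $\mu$, $\theta_0$ and $\sigma_0$, and we identify the optimal rate for the resulting problem. With a different prior, the regular and fractional posteriors concentrate at the rate
\[
\frac{1+s^*\log(ed/s^*)}{n-s^*}
\]
for all $s^*<n$ simultaneously, with exponential confidence. No procedure does better when $s^*/\max(n,d)$ is bounded away from one. To our knowledge, this minimax rate was not known, nor was any posterior known to attain the usual sparse rate uniformly in $(\mu,\theta_0,\sigma_0)$. The existence of a sharp oracle inequality is left open in \cite[Section 5]{Mai}. For the R\'enyi loss we answer it in the negative.

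The main tool is Lemma \ref{lm_design}, which passes from the sample to the population without comparing Gram matrices. The Jeffreys density of the whole design is dominated, up to a factor $2$ per coordinate, by an average of Jeffreys densities of subsamples. Each subsample normalizes the prior, and the remaining observations measure the divergence. Several known ideas meet here. Training samples for improper priors appear in \cite{BP}. Averaging determinants by the Cauchy--Binet formula underlies volume sampling \cite{DW}. Design-dependent priors for random design problems are used in \cite{Cat,QRZ}. Cancelling a product of independent factors against its mean is the standard step for fractional posteriors \cite{Zha,BPY,AR}.

Section \ref{sc_model} defines the model and the prior. Section \ref{sc_results} contains the upper bounds, the lower bound and the misspecified case. Section \ref{sc_proper} constructs a proper prior, and Section \ref{sc_conclusion} concludes. Appendix \ref{sc_proofs} contains the proofs.

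\section{Model and method}\label{sc_model}

\subsection*{Notations}
For laws $P,P'$ with densities $p,p'$ and for $\beta\in(0,1)$, the R\'enyi divergence is $D_\beta(P,P')=(\beta-1)^{-1}\log\int p^\beta p'^{\,1-\beta}$. We write $\mathcal K$ for the Kullback--Leibler divergence and $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. The Euclidean norm is $\|\cdot\|$, and $\|\theta\|_0$ counts the nonzero entries of $\theta$. Put $f_\theta(x)=x^\top\theta$, $\|f\|_\mu^2=\int f^2\dd\mu\in[0,\infty]$ and $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

Let $\bY$ be the response vector and $\bX$ the $n\times d$ design matrix. For $S\subset\{1,\dots,d\}$, let $\bX_S$ consist of the columns in $S$, let $\bP_S$ be the orthogonal projection on their span, and put
\[
G_S=\bX_S^\top\bX_S,\qquad R_S=\|(I-\bP_S)\bY\|^2 .
\]
An empty determinant equals one, and an integral over $\R^0$ is evaluation at zero.

\subsection{Model}
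To cover misspecification as well, we let the data be i.i.d.\ with
\begin{equation}\label{eq_model}
Y_i=f_0(X_i)+\sigma_0\epsilon_i,\qquad X_i\sim\mu\ \text{ independent of }\ \epsilon_i\sim N(0,1),
\end{equation}
where $f_0:\R^d\to\R$ is measurable. The law of $(X_1,Y_1)$ is $P_0$. Replacing $(f_0,\sigma_0)$ by $(f_\theta,\sigma)$ gives the law $P_{\theta,\sigma}$. The model is \emph{well specified} if $f_0=f_{\theta_0}$, and then $s^*=\|\theta_0\|_0$. For a prior $\pi$ and $\alpha\in(0,1]$, define
\begin{equation}\label{eq_post}
\post(\dd\theta,\dd\sigma)\propto\sigma^{-\alpha n}\exp\Big(-\frac{\alpha\|\bY-\bX\theta\|^2}{2\sigma^2}\Big)\,\pi(\dd\theta,\dd\sigma).
\end{equation}
This is the regular posterior if $\alpha=1$ and a fractional posterior otherwise. The order $\beta$ of the loss may be chosen independently of $\alpha$.

\subsection{Prior specification}
Fix an integer $0\le K\le\min(d,n-1)$, the largest support size allowed. The default choice is $K=\min(d,n-1)$. For $0\le k\le\min(d,n-1)$ put
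\begin{equation}\label{eq_rate}
\Delta_k=1+k\log(ed/k),\qquad \varepsilon_k=\frac{\Delta_k}{n-k},
\end{equation}
with $\Delta_0=1$. Both sequences are nondecreasing, and $k+1\le\Delta_k\le d+1$. Our prior is
\begin{equation}\label{eq_prior}
\pi(\dd\theta,\dd\sigma)=\sum_{|S|\le K}e^{-13n\varepsilon_{|S|}}\det\Big(\frac{\alpha G_S}{2\pi\sigma^2}\Big)^{1/2}\dd\theta_S\,\delta_0(\dd\theta_{S^c})\,\frac{\dd\sigma}{\sigma}.
\end{equation}
It is a spike-and-slab prior with a Jeffreys slab. It uses the covariates but not the responses. Complexity weights are familiar from \cite{CSV,GVZ}, and penalties that grow quickly as $|S|$ approaches $n$ from model selection with unknown variance \cite{BGH}.

Call $S$ \emph{admissible} if $|S|\le K$ and $G_S$ is invertible. Only admissible sets receive mass, and $\emptyset$ is one of them. The prior is improper, but the posterior is almost surely proper, because $|S|<n$ implies $R_S>0$. Gaussian integration shows that under $\post$ an admissible $S$ has probability
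\begin{equation}\label{eq_weights}
p_S\propto e^{-13n\varepsilon_{|S|}}R_S^{-\alpha n/2},
\end{equation}
and that
\begin{equation}\label{eq_cond}
\frac{\alpha R_S}{\sigma^2}\,\Big|\,S\sim\chi^2_{\alpha n},\qquad
\theta_S\mid S,\sigma\sim N\Big(G_S^{-1}\bX_S^\top\bY,\ \frac{\sigma^2}{\alpha}G_S^{-1}\Big).
\end{equation}

\section{Results for fractional and regular posteriors}\label{sc_results}

\subsection{Assumptions}
Throughout, $\alpha\in(0,1]$ and $\beta\in(0,1)$. The letters $C$ and $c$ denote positive constants that depend \emph{only on $\alpha$ and $\beta$} and may change between occurrences. The upper bounds hold for every probability measure $\mu$ on $\R^d$ and every $\sigma_0>0$. The following small-ball condition \cite{Men} is used only in the second part of Corollary \ref{cor_param}.

\begin{assume}\label{as_sb}
The law $\mu$ has finite second moments, and there are $a_0,b_0\in(0,1]$ such that $\mu\{|f_\theta|\ge a_0\|f_\theta\|_\mu\}\ge b_0$ for all $\theta\in\R^d$.
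\end{assume}

\subsection{Consistency results}
We begin with the bound in expectation.

\begin{theorem}\label{thm_exp}
In the well-specified model, for every $\theta_0\in\R^d$ with $s^*\le K$,
\[
\E\Big[\int D_\beta(P_{\theta,\sigma},P_{\theta_0,\sigma_0})\,\post(\dd\theta,\dd\sigma)\Big]\le C\varepsilon_{s^*}=C\,\frac{1+s^*\log(ed/s^*)}{n-s^*}.
\]
\end{theorem}

With the default $K$, a single prior covers every $s^*<n$.

\subsection{Concentration rates}
The next theorem is our main result.

\begin{theorem}\label{thm_main}
In the well-specified model, for every $\theta_0\in\R^d$ with $s^*\le K$ and every $0<t\le n$,
\begin{equation}\label{eq_main1}
\E\,\post\Big\{D_\beta(P_{\theta,\sigma},P_{\theta_0,\sigma_0})>C\Big(\varepsilon_{s^*}+\frac tn\Big)\Big\}\le e^{-t}
\end{equation}
and
\begin{equation}\label{eq_main2}
\PP\Big[\int D_\beta(P_{\theta,\sigma},P_{\theta_0,\sigma_0})\,\post(\dd\theta,\dd\sigma)\le C\Big(\varepsilon_{s^*}+\frac tn\Big)\Big]\ge1-e^{-t}.
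\end{equation}
If $K\le n/2$, both statements hold for every $t>0$.
\end{theorem}

\begin{rmk}
To compare with \cite{Mai}, let $1\le s^*\le n/2$, $n<d$ and $K=\lfloor n/2\rfloor$. Taking $t=n\varepsilon_{s^*}$ gives the rate $s^*\log(ed/s^*)/n$ with failure probability $e^{-n\varepsilon_{s^*}}$. Up to a constant, this rate is never larger than \eqref{eq_old} when $C_{\rm x}C_1\ge1$. The two have the same order when $C_{\rm x}C_1$ is moreover bounded by a power of $d/s^*$, and ours is smaller otherwise. For example, the standard Gaussian design has $C_{\rm x}\ge\sqrt d$. If $s^*$, $n$ and $d$ are proportional, then \eqref{eq_old} grows at least like $\log n$, whereas $\varepsilon_{s^*}$ stays bounded. For $s^*$ close to $n$, the rate $\varepsilon_{s^*}$ can exceed \eqref{eq_old}. Theorem \ref{thm_lower} shows that this is the price of allowing unbounded coefficients.
\end{rmk}

The theorem also controls more explicit distances.

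\begin{cor}\label{cor_param}
Theorems \ref{thm_exp} and \ref{thm_main} remain true with $D_\beta$ replaced by
\[
H^2(P_{\theta,\sigma},P_{\theta_0,\sigma_0})+\int\min\Big\{1,\frac{(f_\theta-f_{\theta_0})^2}{\sigma_0^2}\Big\}\dd\mu+\min\Big\{1,\frac{(\sigma-\sigma_0)^2}{\sigma_0^2}\Big\}.
\]
If in addition Assumption \ref{as_sb} holds and $\varepsilon_{s^*}+t/n\le cb_0$, then
\[
\E\,\post\Big\{a_0^2b_0\|f_\theta-f_{\theta_0}\|_\mu^2+(\sigma-\sigma_0)^2>C\sigma_0^2\Big(\varepsilon_{s^*}+\frac tn\Big)\Big\}\le e^{-t}.
\]
\end{cor}

A bound for $\|\theta-\theta_0\|^2$ follows when $\E X_1X_1^\top$ is nonsingular. Some condition on $\mu$ is needed to remove the truncation. Indeed, if $\mu$ gives mass $1-n^{-2}$ to the origin, then with high probability the sample says nothing about $\theta_0$.

\subsection{Optimality of the rate}

\begin{theorem}\label{thm_lower}
Let $0\le s\le\min(d,n-1)$ and $\mu=N(0,I_d)$. Every data-dependent probability measure $\widehat\Pi$ on $\R^d\times(0,\infty)$ satisfies
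\[
\sup_{\|\theta_0\|_0\le s,\ \sigma_0>0}\E\Big[\int D_\beta(P_{\theta,\sigma},P_{\theta_0,\sigma_0})\,\widehat\Pi(\dd\theta,\dd\sigma)\Big]\ge c\Big(1-\frac{s}{\max(n,d)}\Big)\varepsilon_s,
\]
where $c>0$ depends only on $\beta$.
\end{theorem}

Point estimators are included, and $\widehat\Pi$ may use $s$ and $\mu$. Thus, for $s<n$ and $s\le0.99\max(n,d)$, say, the minimax R\'enyi risk over all designs is of order $\varepsilon_s$, and the regular posterior attains it adaptively. In particular, no design is harder than the Gaussian one by more than a constant factor. For $s$ at most a small fraction of $n$, lower bounds of this kind for the prediction risk are due to \cite{Ver}. The point of Theorem \ref{thm_lower} is the denominator $n-s$.

\subsection{Results in the misspecified case}
We now let $f_0$ in \eqref{eq_model} be arbitrary.

\begin{theorem}\label{thm_oracle}
For every measurable $f_0$,
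\[
\E\Big[\int D_\beta(P_{\theta,\sigma},P_0)\,\post(\dd\theta,\dd\sigma)\Big]\le C\inf_{\|\theta\|_0\le K}\Big\{\log\Big(1+\frac{\|f_\theta-f_0\|_\mu^2}{\sigma_0^2}\Big)+\varepsilon_{\|\theta\|_0}\Big\}.
\]
\end{theorem}

The logarithmic term equals $2\inf_\sigma\mathcal K(P_0,P_{\theta,\sigma})$. The approximation term in \cite[Theorem 3.3]{Mai} keeps $\sigma=\sigma_0$ and is linear in $\|f_\theta-f_0\|_\mu^2/\sigma_0^2$, with an explicit leading constant. Neither inequality is sharp. A sharp one would have $D_\beta$ on both sides, leading constant one and a remainder of order $\varepsilon_{\|\theta\|_0}$. The next result excludes this, even for the single comparator $\theta=0$ and any vanishing remainder.

\begin{theorem}\label{thm_nosharp}
Let $d=n^3$ and $\mu=N(0,I_d)$. There are $c>0$ and $n_0$, depending only on $\beta$, with the following property. For $n\ge n_0$ and any data-dependent probability measure $\widehat\Pi$, there exist $\theta_0$ with $\|\theta_0\|\le2$ and $\sigma_0^2\in\{1,2\}$ such that
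\[
\E\Big[\int D_\beta(P_{\theta,\sigma},P_{\theta_0,\sigma_0})\,\widehat\Pi(\dd\theta,\dd\sigma)\Big]\ge\inf_{\sigma>0}D_\beta(P_{0,\sigma},P_{\theta_0,\sigma_0})+c .
\]
\end{theorem}

The proof uses a phenomenon known from testing with unknown variance \cite{ITV,Ver}: a dense signal cannot be told apart from additional noise.

\section{Result for a proper prior}\label{sc_proper}

Uniformity in $\theta_0$ and $\sigma_0$ does not require an improper prior. Let $K=\min(d,\lfloor n/2\rfloor)$ and define
\[
\rho_j(\theta)=\min_{\|\theta'\|_0\le j}\|f_\theta-f_{\theta'}\|_n,\qquad
w(\theta,\sigma)=\frac{\sigma}{1+\sigma^2}\prod_{j\ge0}\Big(1+\frac{\rho_j(\theta)}{\sigma}\Big)^{-2}.
\]
The factors with $j\ge\|\theta\|_0$ equal one. The $j$th factor charges only the part of the signal that $j$ covariates cannot explain. A very large coefficient therefore does not raise the cost of including a moderate one.

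\begin{theorem}\label{thm_proper}
For every design matrix, the measure $w\pi$ has finite positive mass. Let $\widetilde\Pi_{n,\alpha}$ be the posterior \eqref{eq_post} for the probability measure proportional to $w\pi$. In the well-specified model, for every $\mu$, every $\sigma_0>0$, every $\theta_0$ with $s^*+1\le cn$ and every $t>0$,
\[
\E\,\widetilde\Pi_{n,\alpha}\Big\{D_\beta(P_{\theta,\sigma},P_{\theta_0,\sigma_0})>C\,\frac{1+s^*\log(ed/s^*)+t}{n}\Big\}\le e^{-t}.
\]
For such $\theta_0$, the conclusions of Theorems \ref{thm_exp} and \ref{thm_main} and of Corollary \ref{cor_param} hold for $\widetilde\Pi_{n,\alpha}$.
\end{theorem}

\section{Conclusion}\label{sc_conclusion}

Regular and fractional posteriors can attain the minimax R\'enyi rate in sparse regression with no condition on the design, the coefficients or the noise level. Our priors depend on the observed covariates, and we claim no such uniformity for the priors of \cite{Mai}. The proofs use Gaussian errors. The posterior is explicit given the support, but we do not study the cost of sampling from \eqref{eq_weights}. The upper and lower bounds can differ when $s/\max(n,d)\to1$. Finally, Theorem \ref{thm_nosharp} concerns the R\'enyi loss and does not exclude sharp oracle inequalities for the squared prediction loss.

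\appendix
\section{Proofs}\label{sc_proofs}

We write $A\lesssim B$ for $A\le CB$. Monotonicity in the order and skew symmetry of the R\'enyi divergence \cite{vEH} give
\[
\min\Big\{1,\frac\beta{1-\beta}\Big\}D_{1/2}\le D_\beta\le\max\Big\{1,\frac\beta{1-\beta}\Big\}D_{1/2}.
\]
Except in Theorem \ref{thm_nosharp}, it therefore suffices to treat $D=D_{1/2}(P_{\theta,\sigma},P_0)$. Put
\[
h_v(\theta)=\int\exp\Big(-\frac{(f_\theta-f_0)^2}{2v}\Big)\dd\mu\in(0,1],\qquad v>0.
\]
Integrating first over the response (Lemma \ref{lm_renyi}) gives a sum of two nonnegative terms,
\begin{equation}\label{eq_D}
D=\log\frac{\sigma^2+\sigma_0^2}{2\sigma\sigma_0}-2\log h_{2(\sigma^2+\sigma_0^2)}(\theta).
\end{equation}

\subsection{Proofs for Section \ref{sc_results}}

\subsubsection{A general tail bound}
All the upper bounds come from the following proposition. Define
\[
\Gamma_n=\min_{\|\theta\|_0\le K}\Big\{\log\Big(1+\frac{\|f_\theta-f_0\|_n^2}{\sigma_0^2}\Big)+\varepsilon_{\|\theta\|_0}\Big\},\qquad
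t(u)=\min\{nu,\ K+(n-K)u\}.
\]

\begin{prop}\label{prop_tail}
Under \eqref{eq_model}, for every $u\ge0$,
\[
\E\,\post\big\{D+\varepsilon_{\|\theta\|_0}>C(\Gamma_n+u)\big\}\le e^{-t(u)}.
\]
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{prop_tail}]
By \eqref{eq_weights} and \eqref{eq_cond}, rescaling $\bY$ rescales $(\theta,\sigma)$ by the same factor. We may thus take $\sigma_0=1$. Put
\[
t=t(u),\qquad \eta=\Gamma_n+u\ge1/n+u,\qquad x_k=4\Delta_k+t .
\]
The inequality $t\le k+(n-k)u$ holds at $k=0$ and $k=K$, and hence for all $k$ in between. Therefore
\begin{equation}\label{eq_xk}
\frac{x_k}{n-k}\le5\varepsilon_k+u,\qquad 0\le k\le K.
\end{equation}

\emph{Step 1: a posterior draw.} Let $W\sim\chi^2_{\alpha n}$ and $\xi\sim N(0,I_n)$ be independent of each other and of the data. For admissible $S$ put
\begin{equation}\label{eq_draw}
\sigma_S^2=\alpha R_S/W,\qquad \theta^S=G_S^{-1}\bX_S^\top\big(\bY+\sqrt{R_S/W}\,\xi\big),
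\end{equation}
where $\theta^S$ is extended by zeros outside $S$. Given the data, draw $\widehat S$ from $(p_S)$ independently of $(W,\xi)$. Then $(\theta^{\widehat S},\sigma_{\widehat S})$ has conditional law $\post$. Probabilities now refer to all these variables.

Let $F=(f_0(X_i))_{i\le n}$, $Q=\|\epsilon\|^2$ and $B_S=\|(I-\bP_S)F\|^2$. Let $Z_S=\epsilon^\top(I-\bP_S)F/\sqrt{B_S}$, with $Z_S=0$ if $B_S=0$, and put
\[
U_S=\|\bP_S\epsilon\|^2+Z_S^2,\qquad L_S=\log(R_S/Q).
\]
We have $R_S=Q+B_S+2\sqrt{B_S}Z_S-\|\bP_S\epsilon\|^2$ and $R_S\ge(\sqrt{B_S}+Z_S)^2$. It follows that
\begin{equation}\label{eq_RB}
R_S\le Q+2B_S+U_S,\qquad B_S\le2(R_S-Q)+4U_S,\qquad B_S\le2R_S+2U_S.
\end{equation}

\emph{Step 2: three moment bounds.} Fix $S$ with $|S|=k\le K$, and let $r=\lceil(n-k)/2\rceil$. Put $v_S=1+R_S/W$, and let $V_S$ be the element of $\{2,4,8,\dots\}$ with $v_S\le V_S<2v_S$. Define
\[
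M_S=V_S^{-1}\,h_{V_S}(\theta^S)^{-r}\exp\Big(-\frac{B_S}{2V_S}\Big).
\]
We claim that each of the variables
\begin{equation}\label{eq_three}
e^{U_S/4},\qquad (Q/R_S)^{(n-k)/4},\qquad M_S,
\end{equation}
set to zero when $S$ is not admissible, has expectation at most $e^{2\Delta_k}$. Given $\bX$, the variable $U_S$ is chi-square with at most $k+1$ degrees of freedom, so the first expectation is at most $2^{(k+1)/2}$. The second is at most $2^{k+1}$ by Lemma \ref{lm_rss}.

For the third, condition on $\bX$, $(I-\bP_S)\epsilon$ and $W$. This fixes $v_S$ and $V_S$, and leaves $\theta^S$ with law $N(\bar\theta,v_SG_S^{-1})$ on $\R^S$, where $\bar\theta=G_S^{-1}\bX_S^\top F$. Its density is at most $2^{k/2}$ times that of $N(\bar\theta,V_SG_S^{-1})$. Also $\|\bX_S(\vartheta-\bar\theta)\|^2+B_S=\|\bX_S\vartheta-F\|^2$. The conditional mean of $M_S$ is thus at most
\[
2^{k/2}V_S^{-1}\Phi(V_S)\le2^{k/2}\sum_{j\ge1}2^{-j}\Phi(2^j),\qquad
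\Phi(v)=\int_{\R^S}h_v(\vartheta)^{-r}\frac{\sqrt{\det G_S}}{(2\pi v)^{k/2}}e^{-\|\bX_S\vartheta-F\|^2/(2v)}\dd\vartheta .
\]
Lemma \ref{lm_design} gives $\E\Phi(v)\le2^k$ for each fixed $v$. Hence $\E M_S\le2^{3k/2}\le e^{2\Delta_k}$, as claimed.

\emph{Step 3: the good event.} Let $g(y)=y-1-\log y$. Consider the event on which
\begin{itemize}
\item[(a)] for every admissible $S$, the three variables in \eqref{eq_three} are at most $e^{x_{|S|}}$;
\item[(b)] $p_{\widehat S}\ge\exp(-2\Delta_{|\widehat S|}-t)$;
\item[(c)] $n\,g(Q/n)\le2(t+4)$ and $\alpha n\,g(W/(\alpha n))\le2(t+4)$.
\end{itemize}
As $\binom dk\le e^{\Delta_k-1}$, we have $\sum_{|S|\le K}e^{-2\Delta_{|S|}}\le\sum_{k\ge0}e^{-2-k}<0.22$. By Markov's inequality, (a) fails with probability at most $0.66e^{-t}$. Summing $p_S$ over the sets that violate (b) shows that (b) fails with probability at most $0.22e^{-t}$. Chernoff's bound $\PP\{\nu g(\chi^2_\nu/\nu)>2x\}\le2e^{-x}$, valid for all $\nu>0$, shows that (c) fails with probability at most $4e^{-4-t}<0.08e^{-t}$. The event therefore has probability at least $1-e^{-t}$. We work on it for the rest of the proof.

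Put $\phi(x)=\min(x^2,|x|)$. It satisfies $\phi(x)\le3g(e^x)$ and $\phi(x+y+z)\le9\{\phi(x)+\phi(y)+\phi(z)\}$. From (c), $t\le nu$ and $g(y)\ge y/2-1$ we obtain
\begin{equation}\label{eq_QW}
\phi\Big(\log\frac Qn\Big)+\phi\Big(\log\frac W{\alpha n}\Big)\lesssim\eta,\qquad W\le2n+4(t+4).
\end{equation}

\emph{Step 4: the support and the variance.} Take a minimizer in the definition of $\Gamma_n$. Let $S'$ index a maximal linearly independent family among the columns of $\bX$ in its support, and let $k'=|S'|$. Then $S'$ is admissible and $\log(1+B_{S'}/n)+\varepsilon_{k'}\le\Gamma_n$. By the first inequality in \eqref{eq_RB},
\[
L_{S'}\le\log\Big(1+\frac{2B_{S'}+U_{S'}}Q\Big)\le4\log\Big(1+\frac{B_{S'}}n\Big)+\frac{2U_{S'}}n+2\phi\Big(\log\frac Qn\Big).
\]
The last step is direct if $Q\ge n/2$. If $Q<n/2$, factor out $n/Q$ and use $\log(n/Q)\le2\phi(\log(Q/n))$. Since $U_{S'}\le4x_{k'}$, the bounds \eqref{eq_xk} and \eqref{eq_QW} give $L_{S'}\le C\eta$.

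From now on write $S=\widehat S$, $k=|S|$, $r=\lceil(n-k)/2\rceil$ and $(\theta,\sigma)=(\theta^S,\sigma_S)$. By (b), $p_S\ge e^{-2\Delta_k-t}p_{S'}$. Take logarithms in \eqref{eq_weights}, divide by $n$ and use $\Delta_k/n\le\varepsilon_k$ to get
\[
\frac\alpha2L_S+11\varepsilon_k\le\frac\alpha2L_{S'}+13\varepsilon_{k'}+u\le C\eta .
\]
On the other hand, (a) and \eqref{eq_xk} give $L_S+20\varepsilon_k+4u\ge0$. Since $\alpha\le1$,
\[
\frac\alpha2(L_S+20\varepsilon_k+4u)+\varepsilon_k\le\frac\alpha2L_S+11\varepsilon_k+2u\le C\eta .
\]
Both terms on the left are nonnegative, so
\begin{equation}\label{eq_support}
|L_S|+\varepsilon_k+\frac{x_k}{n-k}\lesssim\eta .
\end{equation}
As $\log\sigma^2=L_S+\log(Q/n)-\log(W/(\alpha n))$, we also get
\begin{equation}\label{eq_var}
\log\frac{1+\sigma^2}{2\sigma}=\log\cosh(\log\sigma)\le\phi(\log\sigma^2)\lesssim\eta .
\end{equation}

\emph{Step 5: the empirical bias.} We show that
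\begin{equation}\label{eq_bias}
\frac{B_S}{V_S(n-k)}\lesssim\eta .
\end{equation}
Suppose first that $Q\le2n$, $|L_S|\le1$ and $k\le n/2$. Then $R_S-Q=Q(e^{L_S}-1)\le4n|L_S|$, and \eqref{eq_RB} gives $B_S\le8n|L_S|+16x_k$. Now \eqref{eq_bias} follows from \eqref{eq_support} and $V_S\ge1$.

If one of these three conditions fails, then $1\lesssim\eta$ by \eqref{eq_QW} or \eqref{eq_support}. As $V_S\ge1+R_S/W$, the last inequality in \eqref{eq_RB} gives
\[
B_S/V_S\le2W+2U_S\le4n+16x_k .
\]
Since $n/(n-k)\le1+\varepsilon_k\lesssim\eta$, we obtain \eqref{eq_bias} again.

\emph{Step 6: the population loss.} We have $V_S<2(1+\sigma^2/\alpha)\le2(1+\sigma^2)/\alpha$. Monotonicity of $h_v$ in $v$ and Jensen's inequality yield $h_{2(1+\sigma^2)}\ge h_{\alpha V_S}\ge h_{V_S}^{1/\alpha}$. The bound $M_S\le e^{x_k}$ then gives
\[
-\log h_{2(1+\sigma^2)}(\theta)\le\frac1{\alpha r}\Big(x_k+\frac{B_S}{2V_S}+\log V_S\Big).
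\]
Here $\log V_S\le\log(4/\alpha)+1+\phi(\log\sigma^2)$. Moreover $r\ge(n-k)/2$ and $1/r\le\min(1,2\varepsilon_k)$. By \eqref{eq_support}--\eqref{eq_bias} the right side is at most $C\eta$. Together with \eqref{eq_D} and \eqref{eq_var}, this proves $D+\varepsilon_k\lesssim\eta$.
\end{proof}

\subsubsection{Proofs of the upper bounds}

\begin{proof}[\bf Proof of Theorems \ref{thm_exp} and \ref{thm_oracle}]
We have $t(u)=nu$ for $u\le1$ and $t(u)\ge n+u-1$ for $u\ge1$. Thus $\int_0^\infty e^{-t(u)}\dd u\le1/n+e^{-n}\le2\varepsilon_0$. Integrating Proposition \ref{prop_tail} gives $\E\int D\,\dd\post\lesssim\E\Gamma_n$. For each fixed $\theta$, Jensen's inequality gives
\[
\E\log(1+\|f_\theta-f_0\|_n^2/\sigma_0^2)\le\log(1+\|f_\theta-f_0\|_\mu^2/\sigma_0^2).
\]
This proves Theorem \ref{thm_oracle}. The choice $\theta=\theta_0$ gives Theorem \ref{thm_exp}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
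Here $\Gamma_n\le\varepsilon_{s^*}$, so \eqref{eq_main1} is Proposition \ref{prop_tail} with $u=t/n$. With the constant $C$ of that proposition,
\[
\E\int\Big(\frac DC-\varepsilon_{s^*}-\frac tn\Big)_+\dd\post\le\int_{t/n}^\infty e^{-t(u)}\dd u\le\frac{e^{-t}}n+e^{-n}\le\frac{2+t}n\,e^{-t},
\]
because $(1+x)e^{-x}$ decreases on $[0,\infty)$. By Markov's inequality, $\int D\,\dd\post\le C\{\varepsilon_{s^*}+(2+2t)/n\}$ with probability at least $1-e^{-t}$. As $1/n\le\varepsilon_{s^*}$, this is \eqref{eq_main2}. If $K\le n/2$, then $t(u)\ge nu/2$ for all $u$. The same argument with $u=2t/n$ then works for every $t>0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_param}]
We show that the displayed loss is at most a universal multiple of $D$. The loss is at most $4$, so we may assume $D\le1$, and also $\sigma_0=1$. First, $H^2=2(1-e^{-D/2})\le D$. Next, \eqref{eq_D} forces $1/(2e)\le\sigma\le2e$. Its first term, $\log\{1+(\sigma-1)^2/(2\sigma)\}$, is then at least $c(\sigma-1)^2$. Its second term is at least
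\[
2\int\big(1-e^{-(f_\theta-f_0)^2/(4+16e^2)}\big)\dd\mu\ge c\int\min\{1,(f_\theta-f_0)^2\}\dd\mu .
\]
This proves the first part. Under Assumption \ref{as_sb}, the last integral is at least $b_0\min\{1,a_0^2\|f_\theta-f_0\|_\mu^2\}$. When the loss is below $b_0$, neither this minimum nor $\min\{1,(\sigma-1)^2\}$ equals one. The second part follows.
\end{proof}

\subsubsection{Proofs of the lower bounds}
In this subsection $(\hat\theta,\hat\sigma)$ is a draw from $\widehat\Pi$, and $D$ is evaluated at it. We use Fano's inequality: if $\omega$ is uniform on a finite set $\mathcal C$ and has mutual information at most $J$ with the data, then every randomized decoder errs with probability at least $1-(J+\log2)/\log|\mathcal C|$.

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
By Lemma \ref{lm_renyi},
\begin{equation}\label{eq_Dlow}
D\ge\tfrac12\log\{1+\|\hat\theta-\theta_0\|^2/(2\sigma_0^2)\}.
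\end{equation}

\emph{Step 1: the maximal risk is at least $c\min(\varepsilon_s,1)$.} Treating $s\le n/2$ and $s>n/2$ separately gives $\min(\Delta_s/n,1)\ge\frac12\min(\varepsilon_s,1)$. It suffices to prove the lower bound $c\min(\Delta_s/n,1)$.

If $\Delta_s\le8$, take $\theta_0=0$ and $\log\sigma_0\in\{0,1/(4\sqrt n)\}$. The two sample laws have Kullback--Leibler divergence at most $1/8$, and so total variation distance at most $1/4$. Under one of them, $|\log(\hat\sigma/\sigma_0)|\ge1/(8\sqrt n)$ with probability at least $3/8$. By \eqref{eq_D}, the risk is at least $c/n$.

If $\Delta_s>8$, put $q'=\lfloor d/s\rfloor$ and $\Lambda'=s\log(2q')$, so that $\Lambda'\ge\Delta_s/4>2$. Form $s$ disjoint blocks of $q'$ coordinates. A word of length $s$ over $2q'$ letters selects a coordinate and a sign in each block. Give the selected coordinates magnitude $\tau$, where $ns\tau^2=\Lambda'/5$, and take $\sigma_0=1$. Let the word be uniform on the code of Lemma \ref{lm_code}. Comparison with $\theta_0=0$ bounds the mutual information by $ns\tau^2/2=\Lambda'/10$. Every decoder therefore errs with probability at least $1/2$. Distinct parameters are at squared distance at least $s\tau^2/50$, so $\|\hat\theta-\theta_0\|^2\ge\Lambda'/(1000n)$ with probability at least $1/2$. Apply \eqref{eq_Dlow}.

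\emph{Step 2: a prior for large rates.} Put $\bar\varepsilon=(1-s/\max(n,d))\varepsilon_s$. By Step 1 we may assume $\bar\varepsilon\ge1250$. Then $s\ge1$. Also $d>n$, since otherwise $\bar\varepsilon=\Delta_s/n\le2$. Define
\[
b=\min(s,d-s)\ge1,\qquad q=\lfloor(d-s+b)/b\rfloor\ge2,\qquad\Lambda=b\log q .
\]
If $s\le d/2$, then $b=s$ and $d/s\le q^2$, so $\Delta_s\le2s+2\Lambda\le5\Lambda$. If $s>d/2$, then $(1-s/d)\Delta_s\le2b\le5\Lambda$. In both cases $\Lambda/(n-s)\ge\bar\varepsilon/5\ge250$. Define $T$ and $\tau$ by
\[
\log(1+T^2)=\frac{\Lambda}{50(n-s)},\qquad b\tau^2=T^2 .
\]
In particular $T^2\ge100$.

Take $\sigma_0=1$ and draw $\theta_0$ as follows. Its first $s-b$ coordinates are i.i.d.\ $N(0,\lambda^2)$, with $\lambda$ chosen below. From the other coordinates form $b$ disjoint blocks of size $q$. Let $\omega$ be uniform on the code $\mathcal C$ of Lemma \ref{lm_code}. In block $i$, give coordinate $\omega_i$ the value $\tau\zeta_i$, with $\zeta_i$ i.i.d.\ $N(0,1)$. All these draws are independent, and the remaining coordinates vanish. Thus $\|\theta_0\|_0\le s$.

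\emph{Step 3: the information about $\omega$.} Let $\bX_{(0)}$ consist of the first $s-b$ columns, and $\bX_\omega$ of the columns selected by $\omega$. The mutual information between $\omega$ and the data is at most
\[
J_\lambda=\E\,\mathcal K\Big(N\big(0,I+\tau^2\bX_\omega\bX_\omega^\top+\lambda^2\bX_{(0)}\bX_{(0)}^\top\big),\ N\big(0,(1+T^2)I+\lambda^2\bX_{(0)}\bX_{(0)}^\top\big)\Big).
\]
Multiplying the components in the span of $\bX_{(0)}$ by $1/\lambda$ leaves the divergence unchanged. As $\lambda\to\infty$, the two rescaled covariances tend to nonsingular block diagonal matrices that agree on this span. The divergence therefore tends to that between the projections on the orthogonal complement, which has dimension $n'=n-s+b$. By data processing, it is dominated by its integrable value at $\lambda=0$. Let $A$ be an $n'\times b$ standard Gaussian matrix. Since $\E\operatorname{tr}(I+\tau^2AA^\top)=n'(1+T^2)$, we get
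\[
\lim_{\lambda\to\infty}J_\lambda=\tfrac12\big\{n'\log(1+T^2)-\E\log\det(I+\tau^2A^\top A)\big\}.
\]
The variable $\det(A^\top A)$ is distributed as a product of independent $\chi^2_{n'-i}$, $0\le i<b$. The digamma bound $\psi(x)\ge\log(x-1/2)$ gives $\E\log\chi^2_m\ge\log(m-1)$ for $m\ge2$. As $n'>b$, it follows that $\E\log\det(A^\top A)\ge\log b!\ge b\log b-b$. Hence
\[
\lim_{\lambda\to\infty}J_\lambda\le\frac{n-s}2\log(1+T^2)+\frac b2(1+T^{-2})\le0.01\Lambda+\frac{0.505}{\log2}\Lambda<0.74\Lambda .
\]
Fix $\lambda$ with $J_\lambda\le0.74\Lambda$. Since $\log2\le0.01\Lambda$ and $\log|\mathcal C|\ge0.9\Lambda$, every decoder of $\omega$ errs with probability at least $1/6$.

\emph{Step 4: from decoding to estimation.} In block $i$, let $\hat\omega_i$ be a coordinate at which $|\hat\theta_j|$ is largest. If $\hat\omega$ differs from $\omega$ in at most $b/200$ places, its nearest codeword is $\omega$. So, with probability at least $1/6$, more than $b/200$ blocks are wrong. A wrong block $i$ contributes at least $\min_y\{(\tau\zeta_i-y)^2+y^2\}=\tau^2\zeta_i^2/2$ to $\|\hat\theta-\theta_0\|^2$.

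Let $\delta=1/4800$. By Markov's inequality, the probability that more than $b/400$ blocks have $|\zeta_i|\le\delta$ is at most $400\delta=1/12$. Thus $\|\hat\theta-\theta_0\|^2\ge\delta^2T^2/800$ with probability at least $1/12$. By \eqref{eq_Dlow} and concavity of the logarithm, the Bayes risk is at least $c\log(1+T^2)\ge c\bar\varepsilon/250$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_nosharp}]
Suppose the claim is false. Along a sequence $n\to\infty$ there are then procedures with
\begin{equation}\label{eq_sharp}
\E D_\beta(P_{\hat\theta,\hat\sigma},P_{\theta_0,\sigma_0})\le\inf_\sigma D_\beta(P_{0,\sigma},P_{\theta_0,\sigma_0})+o(1),
\end{equation}
uniformly over $\|\theta_0\|\le2$ and $\sigma_0^2\in\{1,2\}$. For $\theta_0=0$ and $\sigma_0^2=2$ the infimum vanishes. Lemma \ref{lm_renyi} then implies $\|\hat\theta\|\to0$ and $\hat\sigma^2\to2$ in probability.

Now take $\sigma_0=1$ and $\theta_0\sim N(0,I_d/d)$. Given $\bX$, the law of $\bY$ is $N(0,I+\bX\bX^\top/d)$, whereas it was $N(0,2I)$ before. Since $y-1-\log y\le(y-1)^2$ for $y\ge1/2$, the Kullback--Leibler divergence between the two laws of the data is at most
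\[
\tfrac18\,\E\|\bX\bX^\top/d-I\|_{\rm F}^2=\frac{n(n+1)}{8d}\longrightarrow0,
\]
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By Pinsker's inequality, $\|\hat\theta\|\to0$ and $\hat\sigma^2\to2$ in probability under the new law too. Moreover $\|\theta_0\|\to1$ in probability.

Let $\Psi(v)$ be the right side of \eqref{eq_gauss} with $\sigma^2=v$ and $\rho=\sigma_0=1$. The loss tends to $\Psi(2)$ in probability. Integrate \eqref{eq_sharp} over $\{\|\theta_0\|\le2\}$. Fatou's lemma on the left and bounded convergence on the right give $\Psi(2)\le\min_v\Psi(v)$. This is impossible, because the unique minimizer of $\Psi$ is $2-\beta$.
\end{proof}

\subsection{Proof for Section \ref{sc_proper}}

\begin{proof}[\bf Proof of Theorem \ref{thm_proper}]
\emph{Step 1: finite mass.} The component $S=\emptyset$ has finite positive mass. Fix an admissible $S$ with $|S|=k\ge1$, and let $E$ be the span of $\bX_S$. Substitute $y=\bX_S\theta_S/(\sigma\sqrt n)$. The mass of this component is a finite multiple of
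\[
\int_0^\infty\frac{\dd\sigma}{1+\sigma^2}\int_E\ \prod_{j=0}^{k-1}\{1+\operatorname{dist}(y,\mathcal E_j)\}^{-2}\dd y,
\]
where $\mathcal E_j$ is a finite union of subspaces of dimension at most $j$. The product is bounded by a finite sum of similar products in which each $\mathcal E_j$ is replaced by one of its subspaces $E_j$. We have $\dim(E\cap E_j^\perp)\ge k-j$. We can therefore choose successively an orthonormal basis $e_{k-1},\dots,e_0$ of $E$ with $e_j\perp E_j$. Then $\operatorname{dist}(y,E_j)\ge|e_j^\top y|$, so each product has integral at most $2^k$.

\emph{Step 2: an exponential moment.} Write $s=s^*$. Let $(\theta,\sigma)$ be the draw from $\post$ constructed in \eqref{eq_draw}, and let $k=\|\theta\|_0$. As $K\le n/2$, Proposition \ref{prop_tail} gives $\PP\{D+\varepsilon_k>C(\varepsilon_s+u)\}\le e^{-nu/2}$, and $n\varepsilon_s\le2\Delta_s$. With $c_1=1/(4C)$, we obtain $\E e^{c_1n(D+\varepsilon_k)}\le2e^{\Delta_s/2}\le e^{2\Delta_s}$. Put
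\[
\Xi=1+(\alpha n)^{-1/2}\big(\sqrt W+\|\xi\|+\|\epsilon\|\big),\qquad C_2=1+3\sqrt{3/\alpha}.
\]
Since $\E(\chi^2_\nu)^n\le(3n)^n$ for $\nu\le n$, Minkowski's inequality gives $\E\,\Xi^{2n}\le C_2^{2n}$. Let $\ell=D+\varepsilon_k+(\log(\Xi/C_2))_+$ and $c_2=\min(c_1/2,1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_mgf}
\E e^{c_2n\ell}\le\sqrt2\,e^{\Delta_s}\le e^{2\Delta_s}.
\end{equation}

\emph{Step 3: the weight ratio.} Let $z=w(\theta,\sigma)/w(\theta_0,\sigma_0)$ and $m=\max(\sigma/\sigma_0,\sigma_0/\sigma)$. By \eqref{eq_draw}, $\|\bY-\bX\theta\|\le\sigma\alpha^{-1/2}(\sqrt W+\|\xi\|)$. Consequently
\[
|\rho_j(\theta)-\rho_j(\theta_0)|\le\|f_\theta-f_{\theta_0}\|_n\le(\Xi-1)\max(\sigma,\sigma_0).
\]
The ratio $\{1+\rho_j(\theta_0)/\sigma_0\}/\{1+\rho_j(\theta)/\sigma\}$ thus lies between $(m\Xi)^{-1}$ and $m\Xi$. It is at most one for $j\ge s$ and at least one for $j\ge k$. The factor $\sigma/(1+\sigma^2)$ contributes a ratio between $1/m$ and $m$. Therefore
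\[
(m\Xi)^{-(2k+1)}\le z\le(m\Xi)^{2s+1}.
\]
By \eqref{eq_D}, $m\le2e^D$, so $m\Xi\le2C_2e^\ell$. Also $2s+1\le2\Delta_s$ and $2k+1\le2n\min(1,\ell)$. With $C_3=2+2\log(2C_2)$, this gives
\begin{equation}\label{eq_z}
e^{-C_3n\ell}\le z\le e^{C_3\Delta_s+(2s+1)\ell}.
\end{equation}

\emph{Step 4: change of measure.} Assume $s+1\le c_2n/4$, which also ensures $s\le K$. Let $\mathcal A=\{D>x\}$ and $\gamma=c_2/(2C_3)\le1/2$. From \eqref{eq_mgf} and \eqref{eq_z},
\[
\E[z\mathbf 1_{\mathcal A}]\le e^{(C_3+2)\Delta_s-c_2nx/2},\qquad\E z^{-2\gamma}\le e^{2\Delta_s}.
\]
Now $\widetilde\Pi_{n,\alpha}(\mathcal A)=\int_{\mathcal A}z\,\dd\post\big/\int z\,\dd\post$ lies in $[0,1]$, so it is at most its own $\gamma$th power. The Cauchy--Schwarz and Jensen inequalities yield
\begin{align*}
\E\,\widetilde\Pi_{n,\alpha}(\mathcal A)
&\le\Big[\E\Big(\int_{\mathcal A}z\,\dd\post\Big)^{2\gamma}\Big]^{1/2}\Big[\E\Big(\int z\,\dd\post\Big)^{-2\gamma}\Big]^{1/2}\\
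&\le(\E[z\mathbf 1_{\mathcal A}])^\gamma\,(\E z^{-2\gamma})^{1/2}\le e^{(C_3+3)\Delta_s-\gamma c_2nx/2}.
\end{align*}
Taking $x=C(\Delta_s+t)/n$ with $C$ large proves the tail bound. The other assertions follow from it exactly as Theorems \ref{thm_exp} and \ref{thm_main} and Corollary \ref{cor_param} followed from Proposition \ref{prop_tail}.
\end{proof}

\subsection{Useful lemmas}

\begin{lemma}\label{lm_design}
Let $(A_i,F_i)\in\R^k\times\R$, $1\le i\le n$, be i.i.d.\ with an arbitrary law, where $0\le k<n$. Let $v>0$ and $r=\lceil(n-k)/2\rceil$. Put $G=\sum_iA_iA_i^\top$, $\varphi_i(\vartheta)=\exp\{-(A_i^\top\vartheta-F_i)^2/(2v)\}$ and $h(\vartheta)=\E\varphi_1(\vartheta)$. Then
\[
\E\int_{\R^k}h(\vartheta)^{-r}\,\frac{\sqrt{\det G}}{(2\pi v)^{k/2}}\prod_{i=1}^n\varphi_i(\vartheta)\,\dd\vartheta\le2^k .
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_design}]
Let $m=n-r\ge k$, and let $G_I=\sum_{i\in I}A_iA_i^\top$ for $I\subset\{1,\dots,n\}$. By the Cauchy--Binet formula, $\det G_I$ is the sum of $\det G_J$ over the subsets $J\subset I$ of size $k$. Hence
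\[
\binom nm^{-1}\sum_{|I|=m}\det G_I=\frac{\binom mk}{\binom nk}\det G=\det G\prod_{i=1}^k\frac{m-k+i}{n-k+i}\ge2^{-k}\det G,
\]
because $2(m-k)\ge n-k-1$. Since $0\le\det G_I\le\det G$, we have $\det G_I\le\sqrt{\det G_I}\sqrt{\det G}$. It follows that
\begin{equation}\label{eq_det}
\sqrt{\det G}\le2^k\binom nm^{-1}\sum_{|I|=m}\sqrt{\det G_I}.
\end{equation}
Fix $I$ with $|I|=m$. For fixed $\vartheta$, the product of the $r$ factors $\varphi_i(\vartheta)$ with $i\notin I$ has mean $h(\vartheta)^r$ and is independent of the observations in $I$. By Tonelli's theorem,
\[
\E\int h(\vartheta)^{-r}\frac{\sqrt{\det G_I}}{(2\pi v)^{k/2}}\prod_{i=1}^n\varphi_i(\vartheta)\,\dd\vartheta
=\E\int\frac{\sqrt{\det G_I}}{(2\pi v)^{k/2}}\prod_{i\in I}\varphi_i(\vartheta)\,\dd\vartheta .
\]
If $G_I$ is singular, the last integrand is zero. Otherwise the last integral is Gaussian and equals $\max_\vartheta\prod_{i\in I}\varphi_i(\vartheta)\le1$. Combining this with \eqref{eq_det} proves the lemma.
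\end{proof}

\begin{lemma}\label{lm_rss}
Let $\epsilon\sim N(0,I_n)$ and $F\in\R^n$, and let $\bP$ be an orthogonal projection of rank $k<n$. With $R=\|(I-\bP)(F+\epsilon)\|^2$,
\[
\E\big(\|\epsilon\|^2/R\big)^{(n-k)/4}\le2^{k+1}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_rss}]
Put $m=n-k$. Append two independent $N(0,1)$ coordinates to $\epsilon$, and let $Q'\ge\|\epsilon\|^2$ be the squared norm of the resulting vector. The vector $y=(I-\bP)\epsilon/\sqrt{Q'}$ is independent of $Q'$. Its density on the unit ball of the range of $I-\bP$ is proportional to $(1-\|y\|^2)^{k/2}$, and $\|y\|^2\sim{\rm Beta}(m/2,k/2+1)$.

Anderson's inequality \cite{And} states that, under a symmetric density with convex superlevel sets, translating a symmetric convex set cannot increase its probability. Given $Q'$, the variable $R/Q'$ is the squared norm of a translate of $y$. It is therefore stochastically larger than $\|y\|^2$, which in turn is stochastically larger than $\mathsf B\sim{\rm Beta}(m/2,k+1)$. Thus
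\[
\E(Q'/R)^{m/4}\le\E\,\mathsf B^{-m/4}=\prod_{i=0}^k\frac{m/2+i}{m/4+i}\le2^{k+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm_renyi}
With $\bar\sigma^2=(1-\beta)\sigma^2+\beta\sigma_0^2$,
\[
e^{-(1-\beta)D_\beta(P_{\theta,\sigma},P_0)}=\frac{\sigma^{1-\beta}\sigma_0^\beta}{\bar\sigma}\int\exp\Big(-\frac{\beta(1-\beta)(f_\theta-f_0)^2}{2\bar\sigma^2}\Big)\dd\mu .
\]
If $\mu=N(0,I_d)$ and $\rho=\|\theta-\theta_0\|$, then
\begin{equation}\label{eq_gauss}
D_\beta(P_{\theta,\sigma},P_{\theta_0,\sigma_0})=\frac1{2(1-\beta)}\log\frac{(1-\beta)\sigma^2+\beta\{\sigma_0^2+(1-\beta)\rho^2\}}{\sigma^{2(1-\beta)}\sigma_0^{2\beta}} .
\end{equation}
The right side has the unique minimizer $\sigma^2=\sigma_0^2+(1-\beta)\rho^2$, and its minimum is $\frac\beta{2(1-\beta)}\log\{1+(1-\beta)\rho^2/\sigma_0^2\}$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_renyi}]
Completing the square in the response gives the first identity. For the second, use $\E e^{-aZ^2/2}=(1+a\rho^2)^{-1/2}$ for $Z\sim N(0,\rho^2)$. The last claim is the weighted arithmetic--geometric mean inequality applied to the numerator in \eqref{eq_gauss}.
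\end{proof}

The last lemma is the Gilbert--Varshamov bound, with the constants we need.

\begin{lemma}\label{lm_code}
For integers $b\ge1$ and $q\ge2$, there is $\mathcal C\subset\{1,\dots,q\}^b$ with $\log|\mathcal C|\ge0.9\,b\log q$ whose distinct words differ in more than $b/100$ places.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_code}]
Take a maximal set with this separation. The Hamming balls of radius $b/100$ around its words cover all $q^b$ words. The binary entropy of $1/100$ is less than $0.057$, so each ball has at most
\[
q^{b/100}\sum_{i\le b/100}\binom bi\le q^{b/100}e^{0.057b}\le q^{b/10}
\]
elements.
\end{proof}

\end{document}
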